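# Stable Covariances and Karhunen–Loève Expansions for Time-Varying Random Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional principal component analysis needs a nonnegative definite covariance and an expansion that converts a small eigenvalue tail into an accurate reconstruction. The metric covariance of Dubey and Müller is nonnegative definite only on isometric subsets of Hilbert space, and they asked whether expansions exist when the objects cannot be transformed to a linear space. We study this question for *stable covariances*: signed, nonnegative definite association measures that reproduce the metric variance, vanish under independence and are Lipschitz in mean square. We characterize the complete separable metric spaces that carry one. On every complete separable space of finite Nagata dimension, and for every concave modulus $\omega$ with $\int_0^1du/\omega(u)<\infty$, we construct a stable covariance and an expansion with relative mean squared error $O(\omega(\varepsilon))$, where $\varepsilon$ is the fraction of variance left unexplained. The integral condition is necessary, for all stable covariances, on the hyperbolic plane, on positive definite matrices of size at least two with the affine-invariant metric, and on a compact doubling space. An error proportional to the eigenvalue tail is attainable exactly when the space has a bi-Lipschitz embedding into Hilbert space. The lower bounds cover all reconstructions that depend on time only through the marginal law and the leading eigenfunctions.

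KEY WORDS: Functional Data Analysis, Karhunen–Loève Expansion, Metric Covariance, Metric Embedding, Object Data.

## 1. Introduction

For a real-valued random curve, the mean squared error of the $K$-term Karhunen–Loève expansion equals the sum of the omitted eigenvalues. This identity is the reason why the fraction of variance explained is a meaningful quantity. Many curves now observed take their values in spaces of matrices, trees, shapes or distributions, where it is unclear both what the covariance should be and what its eigenvalues say about the trajectories.

Dubey and Müller (2020) introduced metric covariance, which is computed from distances alone, and showed that it is nonnegative definite when the squared metric is of negative type. By Schoenberg (1938), this means that the space is isometric to a subset of Hilbert space. They noted that expansions are available after a transformation to a linear space (Petersen and Müller, 2016; Dai and Müller, 2018), and left open whether more general useful representations exist.

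Subsequent work has mostly retained one of these structures. Tangent spaces are used by Lin and Yao (2019), Abuqrais and Pigoli (2024) and Soto et al. (2026). Negative type is used by Okano et al. (2026) and Seo et al. (2026), and Murphy (2026) treats expansions of Hilbert-valued elements. The distance trajectories of Dubey and Müller (2022) apply more widely but do not determine the objects. Distance covariance (Lyons, 2013) carries no sign.

Instead of proposing one further covariance, we consider all covariances that satisfy four basic requirements, and obtain three results.

First, such a covariance exists exactly when pairs of objects can be assigned difference vectors in a Lipschitz way. This is equivalent to an explicit family of inequalities between distances (section 2).

Second, every space of finite Nagata dimension has a covariance whose eigenvalues control the reconstruction error, with a loss given by an integral test (section 3.2). For covariance matrices with the affine-invariant metric, an unexplained fraction $\varepsilon$ permits a relative error of order $\varepsilon\log^{1+\eta}(1/\varepsilon)$ for any fixed $\eta>0$, while no stable covariance guarantees the order $\varepsilon\log(1/\varepsilon)$.

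Third, a guarantee of this kind forces the existence of a transformation to Hilbert space (section 3.3). The transformation has the same order of accuracy when there is no loss, and also when the space is compact and the loss is logarithmic. In this sense the transformation method is the general method. Estimation is discussed in section 4, and all proofs are in section S1.

Several tools come from metric geometry. The multiscale construction follows Assouad (1983). Integral conditions for embeddings appear in Tessera (2008) and Gal (2008). The obstructions we use go back to Enflo (1969), Bourgain (1986), Laakso (2002) and Linial et al. (1995). The step that makes these obstructions apply to covariances is Lemma 1, which extracts a Lipschitz transformation from a covariance that may be a highly nonlinear function of the joint law.

## 2. Stable Covariance

### 2.1 Covariance for random objects

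Throughout, $(\Omega,d)$ is complete and separable, $H$ denotes a real Hilbert space, and random objects have finite second moments. Primes on random objects denote independent copies, and $\operatorname{Var}(U)=\frac12Ed^2(U,U')$.

A *stable covariance* with constant $D\ge1$ assigns to each pair $(U,V)$ a number $c(U,V)=c(V,U)$, depending only on the joint law, such that the following hold.

- **(C1)** Every matrix $(c(U_i,U_j))_{i,j\le n}$ is nonnegative definite.
- **(C2)** $c(U,U)=\operatorname{Var}(U)$, and $c(U,V)=0$ for independent $U,V$.
- **(C3)** If $(U,V)$ equals $(x,y)$ or $(y,x)$ with probability $1/2$ each, then $c(U,V)=-\operatorname{Var}(U)$.
- **(C4)** $\Delta(U,V):=c(U,U)+c(V,V)-2c(U,V)\le D^2Ed^2(U,V)$.

For real variables, (C4) is the inequality $\operatorname{Var}(U-V)\le E(U-V)^2$.

The metric covariance $\frac14E\{d^2(U,V')+d^2(U',V)-2d^2(U,V)\}$ always satisfies (C2) and (C3), and it is stable with $D=1$ when $d^2$ is of negative type. This condition is also necessary for (C1). Indeed, if one fair coin decides between $(U,V)=(x,y)$ and $(o,o)$, the metric covariance equals $\{d^2(x,o)+d^2(y,o)-d^2(x,y)\}/8$, a multiple of Schoenberg's kernel.

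A *process* is a jointly measurable family $X=\{X(t)\}_{t\in[0,1]}$ of random objects with integrable second moments. We write $\mu_t$ for the law of $X(t)$. By (C1) and (C4),
$$C(s,t):=c(X(s),X(t))=\langle\Xi(s),\Xi(t)\rangle$$
for a square integrable Hilbert-valued function $\Xi$. Hence $C$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$, and we set
$$\tau=\sum_k\lambda_k=\int_0^1\operatorname{Var}(X(t))\,dt,\qquad \tau_K=\sum_{k>K}\lambda_k .$$
The orthonormal eigenfunctions are defined pointwise by $\phi_k(s)=\lambda_k^{-1}\int C(s,t)\phi_k(t)dt$. Those with $\lambda_k=0$ are omitted.

Condition (C4) ties the eigenvalues to the regularity of the paths. If a process $Y$ is constant in time on each of $K$ nonrandom cells, then optimality of the eigenbasis gives $\tau_K\le D^2E\int d^2(X(t),Y(t))dt$. In particular, $\tau_K=O(K^{-2\alpha})$ for processes that are $\alpha$-Hölder in mean square.

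### 2.2 Existence

In a Hilbert space, $\operatorname{Cov}(U,V)=\frac12E\langle U-U',V-V'\rangle$. This suggests looking for a substitute for subtraction. A *difference map* is a map $h:\Omega^2\to H$ such that, for some $A<\infty$,
$$h(x,y)=-h(y,x),\quad \|h(x,y)\|=d(x,y),\quad \|h(x,y)-h(u,v)\|^2\le A^2\{d^2(x,u)+d^2(y,v)\}.$$
No additivity is required.

**Theorem 1.** *The following are equivalent.*

*(a) $\Omega$ carries a stable covariance.*

*(b) $\Omega$ has a difference map.*

*(c) There is $A<\infty$ such that, for all pairs $(x_i,y_i)_{i\le n}$ and all nonnegative definite $n\times n$ matrices $Q$,*
$$\sum_i\Big(\sum_{j\ne i}|Q_{ij}|-Q_{ii}\Big)d^2(x_i,y_i)\le A^2\sum_{i<j}|Q_{ij}|\,e_{ij}.$$
*Here $e_{ij}$ is $e^-_{ij}=d^2(x_i,x_j)+d^2(y_i,y_j)$ if $Q_{ij}<0$, and $e^+_{ij}=d^2(x_i,y_j)+d^2(y_i,x_j)$ otherwise.*

*Given (b), a stable covariance is*
$$c_h(U,V)=\tfrac12E\langle h(U,U'),h(V,V')\rangle.\tag{1}$$

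Formula (1) is a vector-valued version of the coefficient of Daniels (1944). Related antisymmetric maps on groups are the arrays of Chifan and Sinclair (2013). If $f:\Omega\to H$ is bi-Lipschitz, for instance a smooth embedding of a compact Riemannian manifold, one can take
$$h(x,y)=d(x,y)\,\frac{f(x)-f(y)}{\|f(x)-f(y)\|}.\tag{2}$$

### 2.3 Linearization and examples

**Lemma 1.** *Let $\mu$ have positive rational masses on a finite set $S\subset\Omega$. Suppose that (C1) and (C4) hold for random objects with law $\mu$. Then there is a $\sqrt2D$-Lipschitz map $f:S\to H$ such that*
$$E\|f(U)-f(V)\|^2\ge\Delta(U,V)$$
*for every exchangeable pair $(U,V)$ with marginal law $\mu$.*

For independent $U,V$ and a stable covariance, this gives an embedding of bounded quadratic average distortion in the sense of Naor (2021). We say that $\Omega$ has doubling dimension at most $k$ if every ball is covered by $2^k$ balls of half the radius.

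**Proposition 1.**

*(a) Let $1\le p<\infty$. The $p$-Wasserstein space over $[0,1]$ carries a stable covariance if and only if $p\ge2$. The $p$-Wasserstein space over $[0,1]^3$ carries none.*

*(b) For each $k\ge1$, there is a space of doubling dimension at most $k$ on which every stable covariance has $D\ge c_0k$, where $c_0>0$ is universal.*

*(c) On the $q\times q$ positive definite matrices with the affine-invariant metric $\|\log(x^{-1/2}yx^{-1/2})\|_F$, $q\ge5$, no stable covariance is invariant under all maps $x\mapsto gxg^T$, $g\in SL_q(\mathbb R)$.*

Theorem 2 will show that the space in (c) does carry stable covariances. By (c), none of them is a formula in the distances between the observations alone.

## 3. Karhunen–Loève Expansions

### 3.1 The order of an expansion

A *$K$-term approximant* of $X$ is a jointly measurable $\Omega$-valued family $\hat X$ such that $\hat X(s)=\hat X(t)$ almost surely whenever
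$$\mu_s=\mu_t\quad\text{and}\quad\phi_k(s)=\phi_k(t)\ \text{ for all } k\le K.$$
This covers every expression $G(\mu_t,\phi_1(t),\dots,\phi_K(t),W)$, where $G$ may be nonlinear and the random element $W$ may consist of scalar scores, Fréchet integrals or the whole trajectory. The error is
$$\mathcal E(\hat X)=E\int_0^1d^2(X(t),\hat X(t))\,dt .$$

A *modulus* is a continuous, strictly increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. A stable covariance has *expansions of absolute order $\omega$*, or of *relative order $\omega$*, if there is $B<\infty$ such that every process with $\tau>0$ has, for every $K\ge1$, a $K$-term approximant with
$$\mathcal E(\hat X)\le B\,\omega(\tau_K),\qquad\text{or}\qquad \mathcal E(\hat X)\le B\,\tau\,\omega(\tau_K/\tau),\tag{3}$$
respectively. The relative bound is scale invariant and implies the absolute bound when $\tau\le1$. For $\omega(u)=u$ they coincide, and we call the expansions *lossless*.

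### 3.2 Expansions in finite-dimensional spaces

We use the following assumption, which says that $\Omega$ has finite Nagata dimension.

- **(A1)** There are $\gamma\ge1$ and $M\ge2$ such that, for each $r>0$, $\Omega$ has a cover by sets of diameter at most $\gamma r$, of which at most $M$ meet any open ball of radius $r$.

In doubling dimension $k\ge1$, balls around a maximal $r$-separated set give (A1) with $\gamma=2$ and $M=8^k$. The assumption also holds for metric trees, Euclidean buildings and homogeneous Hadamard manifolds, and it passes to subsets and finite products (Lang and Schlichenmaier, 2005). In particular, it holds for hyperbolic spaces and for positive definite matrices with the affine-invariant metric.

**Theorem 2.** *Assume (A1), put $\Lambda=\gamma\log_2(2M)$, and let $\omega$ be a modulus with*
$$\int_0^1\frac{du}{\omega(u)}<\infty.\tag{4}$$
*There are maps $T_\mu:\Omega\to H$ and $G_\mu:H\to\Omega$, indexed by the laws $\mu$, and a constant $B_\omega$ depending only on $\omega$, with the following properties.*

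*(a) For $U\sim\mu$ and $V\sim\nu$, $c(U,V)=E\langle T_\mu(U),T_\nu(V)\rangle$ defines a stable covariance with $D\le B_\omega\Lambda$.*

*(b) Every process with $\tau>0$ has the mean square expansion*
$$T_{\mu_t}(X(t))=\sum_k\xi_k\phi_k(t),\qquad E\xi_k=0,\qquad E\langle\xi_k,\xi_l\rangle=\lambda_k\delta_{kl},$$
*and $\hat X_K(t)=G_{\mu_t}\big(\sum_{k\le K}\xi_k\phi_k(t)\big)$ satisfies*
$$\mathcal E(\hat X_K)\le B_\omega\Lambda^2\,\tau\,\omega(\tau_K/\tau).$$

The theorem needs no boundedness, geodesics or unique Fréchet means. By Proposition 1(b), the linear growth of $D$ with the doubling dimension is optimal.

The scores $\xi_k$ lie in $H$. For real scores, one can expand $T_{\mu_t}(X(t))$ as a random element of $L^2([0,1];H)$. The proof gives the same bound in terms of the eigenvalue tail of that expansion.

### 3.3 Expansions and transformations

A *transformation of order $\omega$* is a Lipschitz map $f:\Omega\to H$ such that, for some $B<\infty$ and all $x,y$,
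$$d^2(x,y)\le B\,\omega(\|f(x)-f(y)\|^2).\tag{5}$$
The next result produces a single map from error bounds for one-term approximants.

**Proposition 2.** *Let $c$ be a stable covariance and $B\ge1$. Suppose that every process with $0<\tau\le1$ has a one-term approximant with error at most $B\omega(\tau_1)$. Let $S\subset\Omega$ have diameter at most 1, and let $\pi_0,\pi_1,\dots$ be positive rationals with sum at most 1. Then there is a $\sqrt2D$-Lipschitz map $f:S\to H$ with*
$$\pi_j\,d^2(x,y)\le16B\,\omega(\pi_j\|f(x)-f(y)\|^2)\quad\text{whenever }2^{-j-1}<d(x,y)\le2^{-j}.\tag{6}$$
*If $\Omega$ is path connected, the hypothesis is needed only for processes with continuous paths.*

For compact spaces we consider moduli with at most a logarithmic loss.

- **(A2)** There is $B_0<\infty$ with $\omega(u^2)\le B_0\,u\,\omega(u)$ for $u\le1$.

This holds whenever $\omega(u)$ is of order $u\log^\beta(1/u)$ near zero, with $\beta\ge0$.

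**Theorem 3.**

*(a) Some stable covariance on $\Omega$ has lossless expansions if and only if $\Omega$ has a bi-Lipschitz embedding into Hilbert space.*

*(b) Let $\Omega$ be compact and assume (A2). Some stable covariance has expansions of absolute order $\omega$ if and only if $\Omega$ has a difference map and a transformation of order $\omega$. The "if" part does not require (A2).*

*(c) Let $\Omega$ be compact. Expansions of absolute order $u^\theta$ imply transformations of order $u^{\theta'}$ for all $0<\theta'<\theta$.*

The loss in Theorem 2 cannot be reduced. To include a compact example, recall the Laakso space. Start from a unit segment $\mathcal G_0$. Obtain $\mathcal G_{i+1}$ from $\mathcal G_i$ by cutting each edge into four equal edges and doubling the path formed by the middle two. The completion of the union is compact and doubling, with diameter 1 (Lang and Plaut, 2001; Laakso, 2002).

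**Theorem 4.** *Let $\Omega$ be the hyperbolic plane, the Laakso space, or the $q\times q$ positive definite matrices with the affine-invariant metric, $q\ge2$. For any modulus $\omega$, some stable covariance on $\Omega$ has expansions of relative order $\omega$ if and only if (4) holds. This remains true if only processes with continuous paths are considered.*

## 4. Estimation and Theory

The construction behind Theorem 3(b) has a direct sample version. Let $h$ be a difference map and $f$ a transformation of order $\omega$, scaled to be $\frac12$-Lipschitz, with constant $B$ in (5). Define
$$\tilde h(x,y)=\Big(f(x)-f(y),\ \{d^2(x,y)-\|f(x)-f(y)\|^2\}^{1/2}\,\frac{h(x,y)}{d(x,y)}\Big),\tag{7}$$
with $\tilde h(x,x)=0$. This is again a difference map, and we use the covariance $c_{\tilde h}$. Let $G:H\to\Omega$ be a Borel map with
$$\|f(G(z))-f(x)\|\le3\|z-f(x)\|\quad\text{for all }x,z.\tag{8}$$
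An approximate nearest point rule has this property.

Given i.i.d. trajectories $X_1,\dots,X_n$, $n\ge2$, let $\hat f(t)=n^{-1}\sum_if(X_i(t))$ and
$$\hat C(s,t)=\frac1{n(n-1)}\sum_{i<j}\big\langle\tilde h(X_i(s),X_j(s)),\tilde h(X_i(t),X_j(t))\big\rangle .$$
This estimator is unbiased and nonnegative definite. Let $\hat\Pi$ be the projection onto its first $K$ eigenfunctions. A new independent trajectory $X$ is reconstructed by
$$\hat X_{K,n}(t)=G\big(\hat f(t)+\hat\Pi\{f(X)-\hat f\}(t)\big).$$

**Theorem 5.** *If $\Omega$ has diameter at most 1, then $E\iint(\hat C-C)^2\le1/(2n)$ and, for all $K\ge1$,*
$$\mathcal E(\hat X_{K,n})\le9B\,\omega\big(\tau_K+2\sqrt{K/n}\big).$$

No eigenvalue gaps are required. The proof of Theorem 2 shows that suitable $h$ and $f$ exist on every bounded space satisfying (A1), for every $\omega$ satisfying (4).

## 5. Discussion

Negative type is a limitation of the particular formula for metric covariance. Finite Nagata dimension is enough for a decomposition of the metric variance whose tail controls the reconstruction error. The actual limits are geometric: a lossless bound requires a bi-Lipschitz transformation, and some Wasserstein spaces have no stable covariance at all.

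The lower bounds concern guarantees that hold uniformly over processes and are expressed through the eigenvalues of a stable covariance. They do not exclude representations of another kind, such as geodesic splines. The covariance of Theorem 2 depends on $\omega$ and on a choice of covers, and we have not studied its numerical performance. We also leave open whether the 2-Wasserstein space over the square carries a stable covariance.

## Supplement

## S1. Proofs

We use four elementary facts.

**(F1) Normalization.** For nonzero $v,w\in H$ and $\alpha,\beta\ge0$,
$$\Big\|\alpha\frac v{\|v\|}-\beta\frac w{\|w\|}\Big\|\le|\alpha-\beta|+\frac{2\alpha}{\|v\|}\|v-w\|.$$
Hence $qg/\|g\|$, set to zero on the diagonal, is Lipschitz on $\Omega^2$ whenever $g$ and $q$ are Lipschitz, $0\le q\le d$, and $\|g\|\ge\kappa d$ for some $\kappa>0$. Thus (2) is a difference map. So is (7), because $\sqrt{a^2-b^2}$ is Lipschitz on the cone $0\le b\le a/2$.

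**(F2) The Mazur map.** For $p\ge2$, let $J_p(v)=\|v\|_p^{1-p/2}|v|^{p/2}\operatorname{sgn}v$, with $J_p(0)=0$. This map from $L^p$ to $L^2$ is odd and positively homogeneous, and it preserves norms and supports. At a unit vector $v$, its derivative in direction $u$ is
$$\tfrac p2|v|^{p/2-1}u+(1-\tfrac p2)\,(\partial_u\|v\|_p)\,J_p(v).$$
By Hölder's inequality this has norm at most $(p-1)\|u\|_p$. Hence $J_p$ is $p$-Lipschitz.

**(F3) Moduli.** Concavity gives $\omega(\alpha u)\le\alpha\omega(u)$ for $\alpha\ge1$, and $\omega(u)\ge u$ on $[0,1]$. Let $\psi=\omega^{-1}$ on $[0,1]$. Then $\psi(s)/s$ is nondecreasing, and Fubini's theorem gives
$$\int_0^1\frac{du}{\omega(u)}=1+\int_0^1\frac{\psi(s)}{s^2}\,ds .$$
So (4) is equivalent to $\sum_k\psi(s_k)/s_k<\infty$, for any decreasing geometric sequence $s_k$ in $(0,1]$.

Put $\Gamma(u,v)=v\,\omega(u/v)$ and $\Gamma(u,0)=0$. This function is nondecreasing in both arguments. For integrable $\alpha,\beta\ge0$, Jensen's inequality under the measure weighted by $\beta$ gives $E\,\Gamma(\alpha,\beta)\le\Gamma(E\alpha,E\beta)$.

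**(F4) Decoding.** Let $f:\Omega\to H$ be continuous, and suppose that every sequence with Cauchy image is Cauchy. Fix a dense sequence $(x_i)$ and put $\delta(z)=\inf_i\|z-f(x_i)\|$. If $\delta(z)>0$, let $G(z)$ be the first $x_i$ with $\|z-f(x_i)\|<2\delta(z)$. Otherwise, let $G(z)$ be the limit as $n\to\infty$ of the first $x_i$ with $\|z-f(x_i)\|<1/n$. Then $G$ is Borel and satisfies (8). It is jointly measurable if $f$ depends measurably on a parameter.

### Proof of Theorem 1

*(b) implies (a).* Condition (C1) and the variance identity are immediate from (1). Antisymmetry gives $Eh(U,U')=0$, so independent objects are uncorrelated. In the setting of (C3), $h(V,V')=-h(U,U')$. Finally,
$$\Delta(U,V)=\tfrac12E\|h(U,U')-h(V,V')\|^2\le A^2Ed^2(U,V).$$

*(a) implies (b).* Using one fair coin, let $U_{xy}$ equal $x$ on heads and $y$ on tails. By (C1) there are vectors with $\langle h(x,y),h(u,v)\rangle=4c(U_{xy},U_{uv})$. Then (C2) gives $\|h(x,y)\|=d(x,y)$, (C3) gives antisymmetry, and (C4) gives the Lipschitz bound with $A^2=2D^2$.

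*(b) implies (c).* Write $h_i=h(x_i,y_i)$ and $d_i=d(x_i,y_i)$. For $i<j$,
$$2Q_{ij}\langle h_i,h_j\rangle=|Q_{ij}|\big(\|h_i+\operatorname{sgn}(Q_{ij})h_j\|^2-d_i^2-d_j^2\big)\le|Q_{ij}|(A^2e_{ij}-d_i^2-d_j^2).$$
Substitute this in $\sum_{i,j}Q_{ij}\langle h_i,h_j\rangle\ge0$.

*(c) implies (b).* We use the duality argument of Linial et al. (1995), and may assume $A\ge2$. For a finite set $S$, list one ordering $(x_i,y_i)$ of each two-element subset. Consider the symmetric matrices $R$ with $R_{ii}=d_i^2$ and
$$d_i^2+d_j^2-A^2e^-_{ij}\le2R_{ij}\le A^2e^+_{ij}-d_i^2-d_j^2\qquad(i\ne j).$$
The triangle inequality gives $d_i^2,d_j^2\le e^-_{ij}+e^+_{ij}$, so these matrices form a nonempty compact box.

If the box contained no nonnegative definite matrix, separation would give a nonnegative definite $Q$ with
$$0>\max_R\operatorname{tr}(QR)=\sum_iQ_{ii}d_i^2+\sum_{i<j}|Q_{ij}|(A^2e_{ij}-d_i^2-d_j^2),$$
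contrary to (c). So the box contains the Gram matrix of some vectors $h_i$.

Set $h(x_i,y_i)=h_i=-h(y_i,x_i)$ and $h(x,x)=0$. The box constraints give the Lipschitz bound, except when a pair is compared with its own reverse or with a diagonal pair. Those cases hold because $A\ge2$. Since $|\langle h(x,y),h(u,v)\rangle|\le d(x,y)d(u,v)$, Tychonoff's theorem applied to the Gram kernels passes from finite sets to $\Omega$. ∎

### Proof of Lemma 1

Let $N\to\infty$ through the integers for which $N\mu$ is integer valued. Put $\ell=\lceil N^{2/3}\rceil$ and $n=N-\ell$. Let $\mathcal W\subset S^N$ be the set of words with empirical law $\mu$, and let $\iota$ be uniform on $\{1,\dots,N\}$. For $w\in\mathcal W$, the random object $w_\iota$ has law $\mu$. By (C1) and (C4) there is $\Xi_0:\mathcal W\to H$ with
$$\|\Xi_0(w)-\Xi_0(\tilde w)\|^2=\Delta(w_\iota,\tilde w_\iota)\le\frac{D^2}N\sum_{i\le N}d^2(w_i,\tilde w_i).\tag{9}$$

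*Step 1.* Call $u\in S^n$ *good* if it is the initial segment of a word in $\mathcal W$. For good $u$, let $\Xi(u)$ be the average of $\Xi_0$ over all such extensions. For other $u$, let $\Xi(u)$ be a fixed value of $\Xi_0$.

Suppose that good words $u,\tilde u$ differ only at position $i$, with $u_i=x$ and $\tilde u_i=y$. Take a uniform extension of $u$. Among its last $\ell$ positions, choose uniformly one that carries $y$; there is one because $\tilde u$ is good. Exchange it with position $i$. The result extends $\tilde u$, and it is uniform because its law is invariant under permutations of the last $\ell$ positions. By (9) and Jensen's inequality,
$$\|\Xi(u)-\Xi(\tilde u)\|^2\le2D^2d^2(x,y)/N .$$

*Step 2.* Let $\mathbf U\sim\mu^n$, and let $\mathbf U^{i,x}$ be $\mathbf U$ with its $i$th entry replaced by $x$. Then
$$\rho_N^2(x,y)=\sum_{i\le n}E\|\Xi(\mathbf U^{i,x})-\Xi(\mathbf U^{i,y})\|^2$$
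is a squared Hilbertian pseudometric on $S$. All the words $\mathbf U^{i,x}$ are good if each letter $z$ occurs at most $N\mu(z)-1$ times in $\mathbf U$. By Hoeffding's inequality, this fails with probability $O(\exp(-c_\mu N^{1/3}))$, where $c_\mu>0$. The range of $\Xi$ has diameter at most $D\operatorname{diam}S$, so Step 1 gives $\rho_N^2\le2D^2d^2+o(1)$. Along a subsequence, $\rho_N(x,y)\to\|f(x)-f(y)\|$ for a $\sqrt2D$-Lipschitz map $f$.

*Step 3.* Enflo's inequality states that, for $F:\{\pm1\}^n\to H$ and uniform $\epsilon$,
$$E\|F(\epsilon)-F(-\epsilon)\|^2\le\sum_iE\|F(\epsilon)-F(\epsilon^{(i)})\|^2,$$
where $\epsilon^{(i)}$ has its $i$th sign reversed. Take i.i.d. copies $(U_i,V_i)$ of an exchangeable pair. Let $F(\epsilon)$ be the value of $\Xi$ at the word with entries $U_i$ where $\epsilon_i=1$ and $V_i$ elsewhere. Taking expectations and using exchangeability,
$$E\|\Xi(\mathbf U)-\Xi(\mathbf V)\|^2\le E\rho_N^2(U,V).\tag{10}$$

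*Step 4.* With probability tending to one, $\mathbf U$ and $\mathbf V$ have extensions $w,\tilde w\in\mathcal W$. Since $\ell/N\to0$, (9) then gives
$$\|\Xi(\mathbf U)-\Xi(\mathbf V)\|=\Delta^{1/2}(w_\iota,\tilde w_\iota)+o(1).$$
The empirical joint law of $(w,\tilde w)$ converges in probability to the law of $(U,V)$.

By (C1), $\Delta^{1/2}$ obeys the triangle inequality. A maximal coupling and (C4) therefore show that, for two joint laws with marginals $\mu$ at total variation distance $\delta$, the values of $\Delta^{1/2}$ differ by at most $2D\sqrt\delta\operatorname{diam}S$. By bounded convergence, the left side of (10) tends to $\Delta(U,V)$. ∎

### Proof of Proposition 1

For $U$ uniform on a finite set, Lemma 1 and (C2) give a $\sqrt2D$-Lipschitz map with
$$E\|f(U)-f(U')\|^2\ge Ed^2(U,U').\tag{11}$$

(b) On a 3-regular expander with $n$ vertices, the spectral gap bounds the left side of (11) by a constant times $D^2$. A fixed proportion of the distances are of order $\log n$, and the doubling dimension is at most $\log_2n$. This proves (b).

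(a) For $p\ge2$, apply $J_p$ to the difference of the quantile functions. By (F2), this is a difference map.

For $p<2$, consider the uniform laws on the points $(i-\frac12+\frac12\epsilon_i)/n$, $i\le n$, indexed by $\epsilon\in\{\pm1\}^n$. Two of them that differ in $m$ signs are at distance $n^{-1}(m/n)^{1/p}$. The Poincaré inequality on the cube bounds the left side of (11) by $D^2n^{-1-2/p}$, while the right side is at least $n^{-2}/4$. Thus $D^2\ge n^{2/p-1}/4$ for all $n$, which is impossible. This also covers $[0,1]^3$ for $p=1$.

For $p>1$, Andoni et al. (2018, Theorem 1) show that, for every finite metric space $(S,\rho)$, the space $(S,\rho^{1/p})$ embeds with distortion arbitrarily close to 1 into the $p$-Wasserstein space over $\mathbb R^3$. After approximation and dilation, the measures are supported in $[0,1]^3$. Taking expanders for $S$, (11) forces $D$ to be at least of order $(\log n)^{1/p}$ for all $n$.

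(c) Suppose that $c$ is invariant. The difference map from the proof of Theorem 1 then has an invariant Gram kernel. It therefore defines a continuous orthogonal representation $\varpi$ of $SL_q(\mathbb R)$ with $\varpi(g)h(x,y)=h(gxg^T,gyg^T)$. Put
$$x_R=\operatorname{diag}(I_3,e^R,e^{-R},I_{q-5}),\qquad v_R=h(x_R,x_{-R})/d(x_R,x_{-R}).$$
For $g$ in the upper left copy of $SL_3(\mathbb R)$, $d(gx_Rg^T,x_R)$ does not depend on $R$. Hence $\|\varpi(g)v_R-v_R\|\to0$ as $R\to\infty$, uniformly on compact sets of such $g$.

By property (T) of $SL_3(\mathbb R)$ (Bekka et al., 2008), the distance from $v_R$ to the $SL_3(\mathbb R)$-fixed vectors tends to zero. By Howe and Moore (1979), a vector fixed by a closed noncompact subgroup of $SL_q(\mathbb R)$ is fixed by the whole group. But a quarter turn in coordinates 4 and 5 sends $v_R$ to $-v_R$. So the unit vector $v_R$ is orthogonal to all fixed vectors, a contradiction. ∎

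### Proof of Theorem 2

*Step 1: one scale.* For $j\in\mathbb Z$, take the cover $(A_z)$ in (A1) with $r=2^j/(\gamma+2)$. It is countable by separability. Put $\theta(x)=((r-d(x,A_z))_+)_z$ and $p=\log_2(2M)$. The vector $\theta(x)$ has at most $M$ nonzero entries, the largest of which equals $r$. Hence
$$r\le\|\theta(x)\|_p\le2r,\qquad\|\theta(x)-\theta(y)\|_p\le2d(x,y).$$
The supports of $\theta(x)$ and $\theta(y)$ are disjoint if $d(x,y)\ge2^j$. By (F2), $\Phi_j=(\gamma+2)J_p\circ\theta$ is $6\Lambda$-Lipschitz and satisfies
$$2^j\le\|\Phi_j(x)\|\le2^{j+1},\qquad\Phi_j(x)\perp\Phi_j(y)\ \text{ if }d(x,y)\ge2^j .$$

*Step 2: combining scales.* Let $a_i^2=4^i\psi(4^{-i})$ for $i\ge0$, and $a_i=0$ for $i<0$. By (F3), $1=a_0\ge a_1\ge\cdots$ and $\sum a_i^2<\infty$. Let $a(\cdot)$ be the linear interpolation of this sequence. Define $F(x,0)=0$ and, in a Hilbert direct sum,
$$F(x,r)=\big(r,\ (a(\log_2r-j)\,\Phi_j(x))_{j\in\mathbb Z}\big),\qquad r>0.$$
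As a function of $x$, $F$ is Lipschitz with constant $6\Lambda(\sum a_i^2)^{1/2}$. The $j$th block vanishes unless $2^j<2r$, and its derivative in $r$ has norm at most $2^{j+1}/(r\log2)$. Summing over $j$ shows that $\|F(x,r)\|\le9r$ and that $F$ is 13-Lipschitz in $r$. So $F$ is $L$-Lipschitz for the metric $d(x,y)+|r-s|$, where $L=13\Lambda(\sum a_i^2)^{1/2}$.

We claim that if $d(x,y)\le r+s$ and $R=\max(r,s)$, then
$$d^2(x,y)\le64\,\Gamma\big(\|F(x,r)-F(y,s)\|^2,R^2\big).\tag{12}$$
Assume $x\ne y$ and $R=r$. Choose $j$ with $d(x,y)/4<2^j\le d(x,y)/2$, so that $2^j\le R$, and let $i=\lceil\log_2R-j\rceil\ge0$. Orthogonality in the $j$th block gives
$$\|F(x,r)-F(y,s)\|^2\ge a_i^24^j\ge\psi(4^{-i})R^2 .$$
Since $d(x,y)<8R\,2^{-i}$, this proves (12). In particular, $F(\cdot,\operatorname{diam}\Omega)$ is a transformation of order $\omega$ when $\Omega$ is bounded.

*Step 3: the covariance.* For $U\sim\mu$, put $\sigma_\mu^2=\operatorname{Var}(U)$ and
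$$r_\mu(x)=\{Ed^2(x,U)\}^{1/2},\qquad f_\mu(x)=F(x,r_\mu(x)),\qquad g_\mu=f_\mu-Ef_\mu(U).$$
Let $s_\mu^2=E\|g_\mu(U)\|^2$. The function $r_\mu$ is 1-Lipschitz, $d(x,y)\le r_\mu(x)+r_\mu(y)$, and $Er_\mu^2(U)=2\sigma_\mu^2$. So $f_\mu$ is $2L$-Lipschitz and $s_\mu\le2L\sigma_\mu$.

Applying (12) and (F3) to $U,U'$ gives $2\sigma_\mu^2\le64\,\Gamma(2s_\mu^2,4\sigma_\mu^2)$. Hence $s_\mu\ge\kappa\sigma_\mu$, where $\kappa^2=2\psi(1/128)$.

Define $T_\mu=(\sigma_\mu/s_\mu)g_\mu$, with $T_\mu=0$ if $\mu$ is a point mass. Then $T_\mu(U)$ is centered with second moment $\sigma_\mu^2$, which gives (C1)–(C3).

For (C4), let $V\sim\nu$ and $\delta^2=Ed^2(U,V)$. Minkowski's inequality gives $|r_\mu(x)-r_\nu(y)|\le d(x,y)+\delta$ and $|\sigma_\mu-\sigma_\nu|\le\sqrt2\delta$. Thus $\|g_\mu(U)-g_\nu(V)\|_{L^2}\le3L\delta$, and (F1) yields
$$\Delta^{1/2}(U,V)=\|T_\mu(U)-T_\nu(V)\|_{L^2}\le(\sqrt2+6L/\kappa)\,\delta .$$
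If one of the laws is a point mass, this follows from the bound on $|\sigma_\mu-\sigma_\nu|$ alone. This proves (a).

*Step 4: reconstruction.* If $\mu$ is a point mass, let $G_\mu$ be its atom. Otherwise, a sequence with Cauchy image under $T_\mu$ has bounded values of $r_\mu$, and so is Cauchy by (12). Let $G_\mu$ be the map that (F4) provides for $T_\mu$.

Put $Z(t)=T_{\mu_t}(X(t))$. Let $\tilde Z$ be any $H$-valued process such that $e(t)=\|Z(t)-\tilde Z(t)\|$ satisfies $E\int e^2=\varepsilon\tau$ with $\varepsilon\le1$. For $x=X(t)$ and $y=G_{\mu_t}(\tilde Z(t))$, (8) and $s_\mu\le2L\sigma_\mu$ give
$$\|f_{\mu_t}(x)-f_{\mu_t}(y)\|\le6Le(t).$$
The first coordinate of $f_{\mu_t}$ then gives $r_{\mu_t}(y)\le r_{\mu_t}(x)+6Le(t)$. By (12),
$$d^2(x,y)\le64\,\Gamma\big(36L^2e^2(t),\ 2r_{\mu_t}^2(x)+72L^2e^2(t)\big).$$
Integrating and using (F3),
$$E\int d^2\big(X(t),G_{\mu_t}(\tilde Z(t))\big)dt\le64\,\Gamma(76L^2\varepsilon\tau,76L^2\tau)=4864\,L^2\tau\,\omega(\varepsilon).$$

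Finally, $C(s,t)=E\langle Z(s),Z(t)\rangle$. So $\xi_k=\int Z\phi_k$ has the stated moments, and $\tilde Z=\sum_{k\le K}\xi_k\phi_k$ has $\varepsilon=\tau_K/\tau$. ∎

### Proof of Proposition 2

*Step 1.* We show that every finitely supported exchangeable pair in $S$ satisfies
$$Ed^2(U,V)\le4B\,\omega(\Delta(U,V)).\tag{13}$$
Put $\sigma^2=\operatorname{Var}(U)\le\frac12$. If $c(U,V)\le0$, then $\Delta\ge2\sigma^2$. The triangle inequality through $U'$ gives $Ed^2(U,V)\le8\sigma^2\le4\omega(2\sigma^2)$, and (13) follows.

If $c(U,V)>0$, let $X$ equal $U$ on $[0,\frac12)$ and $V$ on $[\frac12,1]$. Its nonzero eigenvalues are among $\{\sigma^2\pm c(U,V)\}/2$. The first eigenfunction is constant, and $\tau_1=\Delta/4$. The marginal law is also constant, so every one-term approximant has $\hat X(t)=\hat X(1-t)$ almost surely. Therefore
$$\mathcal E(\hat X)=\int_0^{1/2}E\{d^2(U,\hat X(t))+d^2(V,\hat X(t))\}\,dt\ge\tfrac14Ed^2(U,V),$$
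which gives (13).

If $\Omega$ is path connected, replace the jump by a path from $U$ to $V$ on $[\frac12-\epsilon,\frac12+\epsilon]$. Use reversed paths for reversed pairs and constant paths when $U=V$. The resulting continuous process is invariant in law under $t\mapsto1-t$. As $\epsilon\to0$, its kernel converges in $L^2$ to the previous one, and so does its trace. For small $\epsilon$ the first eigenvalue is simple, so $\phi_1$ is symmetric or antisymmetric. Being close to a constant, it is symmetric. Again $\hat X(t)=\hat X(1-t)$, and (13) follows as $\epsilon\to0$.

*Step 2.* By Tychonoff's theorem we may assume that $S$ is finite. Let $\mathcal P_j$ be the set of two-element subsets of $S$ with $2^{-j-1}<d\le2^{-j}$, and put
$$b_j=\pi_j^{-1}\psi\big(\pi_j4^{-j}/(16B)\big).$$
The squared Hilbertian pseudometrics $\rho^2\le2D^2d^2$ on $S$ form a compact convex set $\mathcal R$. To prove (6), it suffices to find one with $\rho^2\ge b_j$ on every $\mathcal P_j$.

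If none exists, separation gives nonnegative weights $w$ on the pairs such that
$$\max_{\rho^2\in\mathcal R}\sum_j\sum_{\mathcal P_j}w\rho^2<\sum_jb_j\sum_{\mathcal P_j}w .\tag{14}$$
By continuity, we may take the weights positive and rational.

Select each nonempty class $\mathcal P_j$ with probability $\pi_j$. Then select a pair in that class with probability proportional to $w$, and let $U$ be a uniformly chosen member of the pair. With the remaining probability, let $U$ be a fixed point of $S$. Let $V_j$ be the other member of the pair if class $j$ was selected, and let $V_j=U$ otherwise.

Each $(U,V_j)$ is exchangeable, all have the same marginal law, and $Ed^2(U,V_j)\ge\pi_j4^{-j-1}$. By Lemma 1 and (13), a single $\rho^2\in\mathcal R$ satisfies, for all nonempty classes,
$$\pi_j\,\frac{\sum_{\mathcal P_j}w\rho^2}{\sum_{\mathcal P_j}w}=E\rho^2(U,V_j)\ge\Delta(U,V_j)\ge\pi_jb_j .$$
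This contradicts (14). ∎

### Proof of Theorem 3

*Sufficiency in (a) and (b).* In (a), the bi-Lipschitz map is a transformation of order $u$, and (2) supplies a difference map. In both cases, use $c_{\tilde h}$ from (7) and $G$ from (F4).

Let $\bar f(t)=Ef(X(t))$, and let $C_f$ be the auto-covariance of $f(X)$. The second component of (7) shows that $C-C_f$ is nonnegative definite. If $\Pi$ is the projection onto $\phi_1,\dots,\phi_K$, then
$$E\int\|(I-\Pi)\{f(X)-\bar f\}\|^2=\operatorname{tr}\{(I-\Pi)C_f\}\le\tau_K .$$
The family $\hat X=G(\bar f+\Pi\{f(X)-\bar f\})$ is a $K$-term approximant. By (5), (8) and Jensen's inequality, its error is at most $B\omega(9\tau_K)\le9B\omega(\tau_K)$.

*Necessity in (a).* Rescale any finite subset to diameter 1. This does not change $B$ or $D$. For $\omega(u)=u$, Proposition 2 gives
$$d^2(x,y)/(16B)\le\|f(x)-f(y)\|^2\le2D^2d^2(x,y).$$
These bounds are scale invariant, and Tychonoff's theorem extends them to $\Omega$.

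*Necessity in (b).* Rescale $\Omega$ to diameter 1, and take $\pi_j=2^{-j-1}$ in Proposition 2. After scaling $f$ to be $\frac12$-Lipschitz, (6) holds with some constant $B'$ in place of $16B$. For a pair in the $j$th class, $u=\|f(x)-f(y)\|^2$ satisfies $0<u\le\pi_j$. Since $\omega(\pi u)/\pi$ is nonincreasing in $\pi$, (A2) gives
$$d^2(x,y)\le B'\omega(\pi_ju)/\pi_j\le B'\omega(u^2)/u\le B'B_0\,\omega(u).$$

*(c)* Rescale as in (b) and take $\pi_j=1/\{(j+1)(j+2)\}$. Then (6) reads $d^2\le16B\pi_j^{\theta-1}u^\theta$. For each $\eta>0$, $\pi_j^{\theta-1}$ is at most a constant times $d^{-\eta}$. So $d^{2+\eta}$ is at most a constant times $u^\theta$, as required. ∎

### Proof of Theorem 4

The three spaces satisfy (A1), so sufficiency follows from Theorem 2.

For necessity, the relative bound gives the hypothesis of Proposition 2 after any rescaling of $d$, with the same $B$ and $D$. The spaces are path connected, so continuous processes suffice. Take $\pi_j=2^{-j-1}$. On every set of diameter at most 1, we obtain a $\sqrt2D$-Lipschitz map with
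$$\|f(x)-f(y)\|^2\ge\chi(d(x,y)),\qquad\chi(r)=\psi\big(r^3/(32B)\big)/r .$$
The function $\chi$ is nondecreasing.

*Step 1.* We find $\beta\in(0,1)$ with the following property. For every $N$, after rescaling $d$, there is a random 1-Lipschitz map $Y$ from the multiples of $2^{-N}$ in $[0,1]$ into a fixed set of diameter at most 1. For each even $k<N$ and each dyadic interval of length $2^{-k}$, consider the values of $Y$ at its endpoints and midpoint. One of these values, when resampled conditionally on the other two, moves by at least $\beta2^{-k}$ with probability at least $\frac12$.

In the Laakso space, let $Y$ run from one end to the other, choosing branches by independent fair coins. A dyadic interval of length $2^{-k}$ corresponds to an edge of $\mathcal G_{k/2}$. Given the endpoints, the midpoint is uniform on two points at distance $2^{-k-1}$.

The hyperbolic plane contains a bi-Lipschitz copy of the vertices of the infinite binary tree, for example inside an orbit of a Schottky group. So does the matrix space, since its $2\times2$ blocks of determinant one form a rescaled hyperbolic plane. After scaling, $2\beta d_T\le d\le d_T$, where $d_T$ is the tree metric. Divide $d$ by $2^{N+1}$, and let $Y(t)$ be the position after $2^Nt$ steps of the random walk directed away from the root. Resample the right endpoint. With probability $\frac12$, the two continuations separate at the first step after the midpoint, and they then end at distance at least $\beta2^{-k}$.

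*Step 2.* We use the convexity argument of Bourgain (1986), in the random path form of Lee et al. (2009). Put $y=f\circ Y$ and
$$S_k=2^k\sum_{[a,b]}\|y(b)-y(a)\|^2,$$
where the sum is over the dyadic intervals of length $2^{-k}$. Then $0\le S_k\le2D^2$, and the parallelogram identity gives
$$S_{k+1}-S_k=2^k\sum_{[a,b]}\big\|y(a)-2y(\tfrac{a+b}2)+y(b)\big\|^2 .$$
For even $k<N$, the expectation of each summand is at least the expected conditional variance of $y$ at the resampled point. By Step 1, this is at least $\chi(\beta2^{-k})/4$. Summing over $k$ and letting $N\to\infty$,
$$\sum_{k\text{ even}}4^k\chi(\beta2^{-k})\le8D^2 .$$
With $s_k=\beta^38^{-k}/(32B)$, the $k$th term equals $\beta^2\psi(s_k)/(32Bs_k)$. Now (F3) gives (4). ∎

### Proof of Theorem 5

For each $(s,t)$, $\hat C(s,t)$ is a $U$-statistic of order two whose kernel is bounded by $\frac12$. Its variance is at most $(2/n)\cdot\frac14$, which proves the first claim.

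Since $\hat\Pi$ maximizes $\operatorname{tr}(P\hat C)$ over projections $P$ of rank at most $K$,
$$\operatorname{tr}\{(I-\hat\Pi)C\}-\tau_K\le\operatorname{tr}\{(\Pi-\hat\Pi)(C-\hat C)\}\le\sqrt{2K}\,\|C-\hat C\|_{HS}.$$
The expectation of the right side is at most $\sqrt{K/n}$.

Given the sample, the residual $(I-\hat\Pi)\{f(X)-\hat f\}$ has integrated second moment at most
$$\operatorname{tr}\{(I-\hat\Pi)C_f\}+\int\|\hat f-\bar f\|^2 .$$
Now $C-C_f$ is nonnegative definite and $E\int\|\hat f-\bar f\|^2\le1/n$. So the unconditional integrated second moment is at most $\tau_K+2\sqrt{K/n}$. The result follows from (5), (8) and Jensen's inequality. ∎
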